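# Efficient Inference for Variable Importance: The Exact Threshold under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal importance of a discrete variable, as defined by van der Laan (2005), has a known efficient influence curve. We determine when an estimator with this influence curve exists uniformly over a mixed Hölder model. We assume a bounded outcome, strict positivity, and covariates in $[0,1]^d$ with a density bounded above and away from zero. The treatment mechanism, the regression and the covariate density have mixed smoothness vectors $\alpha>0$, $\beta>0$ and $\gamma\ge0$. If importance is averaged over the true covariate distribution, efficient estimation is possible if and only if

$$\min_j(\alpha_j+\beta_j)>\tfrac12\quad\text{and}\quad \min_j(\alpha_j+\gamma_j)+\min_j(\beta_j+\gamma_j)>\tfrac12 .$$

We prove the corresponding result for a partly user supplied covariate distribution. Given a quarter of a mixed derivative for the density, double robustness therefore operates one covariate at a time, even when both nuisance functions can only be learned at very slow rates. A single estimator, which uses no knowledge of the smoothness, attains the threshold. We also find the threshold for arbitrary finite lists of mixed derivatives, when the density is either merely bounded or sufficiently smooth.

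# 1 Introduction

A measure of the importance of an input variable is most useful when it comes with a confidence interval. Van der Laan (2005) proposed to define importance as a real valued parameter, derive its efficient influence curve, and solve the resulting estimating equation. The inference is valid if a second order remainder is negligible. This article asks how much must be known about the data generating distribution for any estimator to deliver that inference.

We observe $n$ i.i.d. copies of $O=(W,A,Y)\sim P$. Here $|Y|\le1$, $W=(W_1,W_2)\in[0,1]^d$, and $A$ takes values in a finite set $\mathcal A$ containing two distinct levels $a$ and $0$. Let $f$ be the density of $W_2$ and $\eta$ the conditional density of $W_1$ given $W_2$. Let $\mathcal J$ be the set of indices of the coordinates of $W_2$. For $x\in\mathcal A$ put

$$\theta_x(w)=E(Y\mid A=x,W=w),\qquad \Pi(x\mid w)=P(A=x\mid W=w),\qquad \pi_x=\Pi(x\mid\cdot)\,\eta .$$

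The user supplies a conditional density $\pi^*$ for $W_1$ given $W_2$, and $P^*$ is the distribution with density $\pi^*f$. The marginal variable importance is

$$\Psi(P)=\int(\theta_a-\theta_0)\,\pi^*f\,dw .$$

If $W_1$ is empty, then $\eta=\pi^*=1$ and $P^*=P$, and $\Psi$ is the average treatment effect functional. If $W_2$ is empty, then $f=1$.

Write $\rho_x=\pi^*/\pi_x$ and $mF(w_2)=\int F\pi^*\,dw_1$. Theorem 1 of van der Laan (2005) gives the efficient influence curve in the nonparametric model as

$$IC^*=D_a-D_0-\Psi(P),\qquad D_x=m\theta_x(W_2)+1(A=x)\,\rho_x(W)\{Y-\theta_x(W)\}. \tag{1}$$

For $P^*=P$ the formula goes back to Robins et al. (1994). Let $P_n$ be the empirical distribution. We call $\psi_n$ *efficient on a model* $\mathcal M$ if

$$\psi_n-\Psi(P)=P_nIC^*+o_P(n^{-1/2})\quad\text{uniformly in }P\in\mathcal M .$$

We measure smoothness with one exponent for each covariate. Fix an integer $r$ larger than all exponents under consideration, and let $\delta_{j,h}$ be the forward difference with step $h>0$ in coordinate $j$. For $\alpha\in[0,\infty)^d$, the mixed Hölder (or Nikol'skii) ball $\mathcal H^\alpha(L)$ consists of the measurable $F$ such that

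$$\Big|\prod_{j\in I}\delta^r_{j,h_j}F\Big|\le L\prod_{j\in I}h_j^{\alpha_j}\qquad\text{for all }I\subset\{1,\dots,d\}, \tag{2}$$

wherever the left side is defined. The empty set $I$ gives $|F|\le L$. Informally, $F$ has a bounded mixed derivative of order $\alpha$. Up to the value of $L$, an exponent zero imposes nothing in its coordinate.

For $\alpha,\beta\in(0,\infty)^d$ and $\gamma\in[0,\infty)^d$, the model $\mathcal M(\alpha,\beta,\gamma)$ is defined by

$$\pi_x\in\mathcal H^\alpha(L),\qquad \theta_x\in\mathcal H^\beta(L),\qquad f\in\mathcal H^\gamma(L),\qquad \pi_x,f\ge1/L\qquad (x=0,a). \tag{3}$$

Throughout, $d$ and $L\ge2|\mathcal A|$ are fixed, and the known function $\pi^*$ satisfies the same conditions as $\pi_x$. We will show that an efficient estimator exists exactly when

$$s=\min\Big\{\min_{j}(\alpha_j+\beta_j),\ \ \min_{i\in\mathcal J}(\alpha_i+\gamma_i)+\min_{j\in\mathcal J}(\beta_j+\gamma_j)\Big\} \tag{4}$$

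exceeds $1/2$. A minimum over the empty set is infinite.

## 1.1 An example of coordinatewise double robustness.

Let $P^*=P$ and $0<\epsilon<1/4$, and divide the covariates into two nonempty groups. Take $(\alpha_j,\beta_j)=(1/2,\epsilon)$ in the first group and $(\alpha_j,\beta_j)=(\epsilon,1/2)$ in the second, and let every $\gamma_j$ equal $\gamma_0$. Each nuisance class then contains a univariate Hölder ball of exponent $\epsilon$. Hence neither $\Pi$ nor $\theta$ can be estimated uniformly at a rate faster than $n^{-\epsilon}$.

Here $s=\min(1/2+\epsilon,\ 2\epsilon+2\gamma_0)$. If $\gamma_0\ge1/4$, efficient inference is possible however small $\epsilon$ is, and the analyst need not know the groups. If $\gamma_0\le1/4-\epsilon$, it is impossible. Thus the smoothness of the covariate density can decide whether the efficiency bound is attainable. In isotropic Hölder models it has no such effect (Liu et al. (2017)).

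## 1.2 Summary and organization of article.

Section 2 reviews the existing conditions for efficiency and credits the ideas we borrow. Section 3 states the main theorem, constructs the estimator, and proves that it is efficient when $s>1/2$. Section 4 proves the converse. Section 5 treats classes defined by several mixed derivatives, which include the isotropic and anisotropic Hölder classes.

# 2 The current approach: products of nuisance errors.

The remainder of an estimator based on (1) is an inner product of the errors in $\theta_x$ and $\rho_x$. First order theory bounds it by the product of the two $L_2$ errors (Chernozhukov et al. (2018)). Balakrishnan et al. (2023) show, for closely related functionals, that this cannot be improved if only the sizes of the errors are known. Van der Laan (2017) makes the product small in every dimension by assuming bounded sectional variation, a form of first order mixed smoothness, for both nuisance functions.

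The sharpest known conditions come from higher order influence functions (Robins et al. (2008, 2017)). For isotropic Hölder exponents $\alpha_0$ and $\beta_0$, Liu et al. (2017) obtain efficiency when $\alpha_0+\beta_0>d/2$, with a covariate density that is only bounded above and below. Robins et al. (2009) show that root-$n$ estimation fails when $\alpha_0+\beta_0<d/2$. Newey and Robins (2018) and McClean et al. (2024) obtain related gains by undersmoothing on separate folds.

Higher order estimators leave a truncation bias. It is usually bounded by the product of the errors of approximating $\rho_x$ and $\theta_x$ from a linear space of dimension at most $n$; see the review of Wang and van der Laan (2026). No such space approximates $\mathcal H^\alpha(L)$ uniformly to a better order than $n^{-\min_j\alpha_j}$. This argument therefore cannot go below

$$\min_j\alpha_j+\min_j\beta_j=1/2 .$$

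In the example of Section 1.1 the left side is only $2\epsilon$. We show that two approximation errors which oscillate in different coordinates are nearly orthogonal, even though the inner product has an unknown weight. This replaces the sum of the minima by (4).

Several ingredients are borrowed. The approximating space is a sparse grid (Smolyak (1963), Dũng et al. (2018)). The regression is fitted by $L_2$ boosting (Bühlmann and Yu (2003)), with a new fold at each step. This plays the role of the series expansion of an inverse Gram matrix in Robins et al. (2008) and Liu et al. (2017), whose division of the bias into truncation and estimation parts we also follow. Conjugating an operator by a weight in order to control its inverse is the method of Combes and Thomas (1973). Lower bounds from random sign perturbations follow Robins et al. (2009).

# 3 Discrete variable, mixed smoothness model, marginal variable importance.

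**Theorem 1** *Consider the model (3), and let $s$ be given by (4).*

*(i) The estimator $\psi_n$ of Section 3.1 does not depend on $\alpha,\beta,\gamma,r$ or $L$. For every $0<u<\min(s,1)$ it satisfies*

$$\psi_n-\Psi(P)=P_nIC^*+o_P(n^{-1/2})+O(n^{-u})$$

*uniformly over $\mathcal M(\alpha,\beta,\gamma)$. In particular, it is efficient whenever $s>1/2$.*

*(ii) If $s\le1/2$, no estimator is efficient on $\mathcal M(\alpha,\beta,\gamma)$. Moreover, for some $c>0$ and all large $n$,*

$$\inf_{\tilde\psi_n}\ \sup_{P\in\mathcal M(\alpha,\beta,\gamma)}P\big(|\tilde\psi_n-\Psi(P)|\ge c\,n^{-2s/(1+2s)}\big)\ge1/3 . \tag{5}$$

Part (i) is proved in this section and part (ii) in Section 4. Integrals and the norm $\|\cdot\|$ refer to Lebesgue measure on $[0,1]^d$. All bounds hold for large $n$, uniformly over the model, and $\lesssim$ hides constants independent of $n$ and $P$. A function also denotes the operator of multiplication by it.

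## 3.1 The estimator.

Let $b=\lceil\exp\sqrt{\log n}\rceil$, and let $J$ be the largest integer with $b^{J+d+1}\le n$. Then $J\le\sqrt{\log n}$ and $b^J=n^{1-o(1)}$.

For $\tau\in\{0,\dots,J\}^d$, a *cell of shape* $\tau$ is a box of the regular grid with side $b^{-\tau_j-1}$ in coordinate $j$. Write $|\tau|=\sum_j\tau_j$. Let $\mathcal V$ be the span of the indicators of all cells with $|\tau|\le J$.

For $0\le i\le J$, let $E_{j,i}$ average a function in coordinate $j$ over the grid intervals of length $b^{-i-1}$. Put $E_{j,-1}=0$ and $E_{j,J+1}=1$, the identity. Define

$$\Delta_{j,i}=E_{j,i}-E_{j,i-1},\qquad E_\tau=\prod_jE_{j,\tau_j},\qquad \Delta_\tau=\prod_j\Delta_{j,\tau_j}.$$

The $\Delta_\tau$ with $\tau\in\{0,\dots,J+1\}^d$ are mutually orthogonal projections that sum to the identity. The orthogonal projection onto $\mathcal V$ is $K=\sum_{|\tau|\le J}\Delta_\tau$. Since $\Delta_\tau\le E_\tau$, its kernel satisfies

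$$\|K(w,\cdot)\|^2=K(w,w)\le(J+1)^d\,b^{J+d}\le(J+1)^d\,n/b. \tag{6}$$

Let $N=\lceil\log^3n\rceil$ and $\kappa=1/\log n$. Set aside $N+1$ disjoint folds of size $n'=\lfloor n/\log^4n\rfloor$, with empirical distributions $\mathbb P_0,\dots,\mathbb P_N$. Let $\mathbb P_*$ be the empirical distribution of the remaining $n-o(n)$ observations. For $x\in\{0,a\}$, put $R=1(A=x)$ and proceed as follows.

1. On each cell $C$ of shape $(j_0,\dots,j_0)$, where $j_0=\lfloor J/(2d)\rfloor$, set $\hat\rho_x=\mathbb P_0(m1_C)/\mathbb P_0(R1_C)$. Use zero if the denominator vanishes. Note that $\hat\rho_x\in\mathcal V$.

2. Starting from $\hat\theta^{(0)}=0$, compute
$$\hat\theta^{(k)}(w)=\hat\theta^{(k-1)}(w)+\kappa\,\mathbb P_k\big[R\,K(w,W)\{Y-\hat\theta^{(k-1)}(W)\}\big],\qquad k=1,\dots,N,$$
and set $\hat\theta_x=\hat\theta^{(N)}$.

3. Let $\hat D_x$ be the function $D_x$ in (1) with $\hat\theta_x$ and $\hat\rho_x$ substituted.

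The estimator is $\psi_n=\mathbb P_*(\hat D_a-\hat D_0)$. It has the double robust form of van der Laan (2005), and the gain comes from the way the regression is fitted.

We analyze one level $x$ at a time and drop the subscript. Put $g=\pi f$, so that $L^{-2}\le g\le L^2$ and $P\{RF(W)\}=\int Fg$. Let $\theta_{\mathcal V}$ and $\rho_{\mathcal V}$ be the projections of $\theta$ and $\rho$ onto $\mathcal V$ in $L_2(g)$.

## 3.2 The truncation bias.

For $v\in\mathbb R^d$, with entries of either sign, define

$$\Lambda_v=\sum_{\tau\in\{0,\dots,J+1\}^d}b^{v\cdot\tau}\Delta_\tau,\qquad \|F\|_v=\|\Lambda_vF\| .$$

The operator $\Lambda_v$ is self-adjoint, commutes with $K$, and has inverse $\Lambda_{-v}$. Hence $|\int FG|\le\|F\|_{-v}\|G\|_v$. Let $Q=1-K$ and $\mathbf 1=(1,\dots,1)$. For $\lambda\ge0$,

$$\|KF\|_{v+\lambda\mathbf 1}\le b^{\lambda J}\|F\|_v,\qquad \|QF\|_v\le b^{-\lambda J}\|F\|_{v+\lambda\mathbf 1}. \tag{7}$$

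**Result 1** *Let $F\in\mathcal H^c(L)$, and suppose that for each $j$ either $v_j=0$ or $|v_j|<\min(c_j,1)$. Let $I=\{j:v_j\ne0\}$ and $\bar F=\prod_{j\in I}E_{j,0}F$. Then $\bar F$ commutes with $\Lambda_v$, and $\Lambda_v(F-\bar F)\Lambda_v^{-1}$ has operator norm $o(1)$ on $L_2$. In particular, $\|FG\|_v\lesssim\|G\|_v$ for all $G$, and $\|F\|_v\lesssim1$.*

**Proof.** By lowering $c$ we may assume that $|v_j|<c_j<1$ for $j\in I$. We use the following consequence of Marchaud's inequality (DeVore and Lorentz (1993), Chapter 2). If a function $G$ on $[0,1]$ satisfies $|G|\le M$ and $|\delta_h^rG|\le Mh^{c_0}$ for all $h$, where $0<c_0<1$, then $|\delta_hG|\le C(r,c_0)Mh^{c_0}$. Applying this one coordinate at a time, we obtain (2) for $F$, with first differences and a larger constant, for all subsets of $I$.

For $\sigma\in\{0,\dots,J+1\}^I$ let $F_\sigma=\prod_{j\in I}\Delta_{j,\sigma_j}F$. Then $F=\sum_\sigma F_\sigma$ and $F_0=\bar F$. For $i\ge1$ we have $\Delta_{j,i}=E_{j,i}(1-E_{j,i-1})$, and $1-E_{j,i-1}$ is an average of first differences with steps at most $b^{-i}$. Therefore

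$$\|F_\sigma\|_\infty\lesssim\prod_{j\in I}b^{-c_j\sigma_j}.$$

Fix $\sigma$ and factor $\Lambda_v=\Lambda'\Lambda''$, where

$$\Lambda'=\prod_{j\in I}\sum_ib^{v_j\min(i,\sigma_j)}\Delta_{j,i},\qquad \Lambda''=\prod_{j\in I}\sum_ib^{v_j(i-\sigma_j)_+}\Delta_{j,i}.$$

The $j$th factor of $\Lambda''$ is a linear combination of the $E_{j,i}$ with $i\ge\sigma_j$, and each of these commutes with multiplication by $F_\sigma$. Hence $\Lambda_vF_\sigma\Lambda_v^{-1}=\Lambda'F_\sigma\Lambda'^{-1}$. For $\sigma=0$ this equals $\bar F$. In general its norm is at most $\|F_\sigma\|_\infty\prod_{j\in I}b^{|v_j|\sigma_j}$. The sum of these norms over $\sigma\ne0$ is at most a constant times

$$\prod_{j\in I}\big(1-b^{-(c_j-|v_j|)}\big)^{-1}-1,$$

which tends to zero because $b\to\infty$. The remaining assertions follow from $|\bar F|\le L$ and $\Lambda_v1=1$. $\square$

**Result 2** *For $0<u<\min(s,1)$ we have $\big|\int(\rho-\rho_{\mathcal V})\,\theta g\big|\lesssim b^{-uJ}$.*

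**Proof.** *Choice of exponents.* By (4), there is a $\lambda\in(0,u)$ with

$$u-\min_{j\in\mathcal J}(\beta_j+\gamma_j)<\lambda<\min_{j\in\mathcal J}(\alpha_j+\gamma_j).$$

For $j\notin\mathcal J$ the function $f$ is constant in $w_j$, so we may take $\gamma_j=1$. For each $j$ consider the three intervals

$$(u-\beta_j,\ \alpha_j),\qquad(0,u),\qquad(\lambda-\gamma_j,\ \lambda+\gamma_j),$$

where the last is read as $\{\lambda\}$ if $\gamma_j=0$. The first two intersect because $\alpha_j,\beta_j>0$ and $\alpha_j+\beta_j>u$. For $j\in\mathcal J$, the third meets each of the others by the choice of $\lambda$. For $j\notin\mathcal J$, it contains the second. Intervals that intersect pairwise have a common point, which we call $\ell_j$.

Put $v=\ell-\lambda\mathbf 1$. Result 1 now applies to $f$ with exponent $v$, to $\pi$ and $\pi^*$ with exponent $\ell$, and to $\theta$ with exponent $u\mathbf 1-\ell$.

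*The projection weighted by $f$.* The projection onto $\mathcal V$ in $L_2(f)$ is $K_f=(KfK)^{-1}Kf$, with the inverse taken on $\mathcal V$. Conjugation by $\Lambda_v$ replaces $f$ in this formula by $\bar f$ plus an operator of norm $o(1)$. Since $1/L\le\bar f\le L$, it follows that

$$\|K_fF\|_v\lesssim\|F\|_v. \tag{8}$$

We also have $K_f=K+K_fQ$. By (7) and (8),

$$\|K_fF\|_\ell\le\|F\|_\ell+b^{\lambda J}\|K_fQF\|_v\lesssim\|F\|_\ell+b^{\lambda J}\|QF\|_v\lesssim\|F\|_\ell. \tag{9}$$

*The residual.* Let $z=\pi^*-\pi\rho_{\mathcal V}$, so that $zf=(\rho-\rho_{\mathcal V})g$. The definition of $\rho_{\mathcal V}$ says that $K_fz=0$. Let $\bar\pi$ be the average of $\pi$ over the cells of shape $0$. Then $\bar\pi\rho_{\mathcal V}\in\mathcal V$, and so

$$\bar\pi\rho_{\mathcal V}=K_f\pi^*-K_f\{(\pi-\bar\pi)\rho_{\mathcal V}\}.$$

As $\bar\pi$ commutes with $\Lambda_\ell$, the left side has $\|\cdot\|_\ell$ norm at least $\|\rho_{\mathcal V}\|_\ell/L$. By (9) and Result 1, the right side has norm at most $O(1)+o(1)\|\rho_{\mathcal V}\|_\ell$. Hence $\|\rho_{\mathcal V}\|_\ell\lesssim1$, and Result 1 gives $\|z\|_\ell\lesssim1$.

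Next, $z=(1-K_f)z=(1-K_f)Qz$. Result 1, (8) and (7) give

$$\|zf\|_v\lesssim\|z\|_v\lesssim\|Qz\|_v\lesssim b^{-\lambda J},\qquad \|Q\theta\|_{-v}\le b^{-(u-\lambda)J}\|\theta\|_{u\mathbf 1-\ell}\lesssim b^{-(u-\lambda)J}.$$

Finally, $zf$ is orthogonal to $\mathcal V$, so $\int\theta zf=\int(Q\theta)zf$. Multiplying the two bounds proves the result. $\square$

## 3.3 Asymptotic properties.

Let $\theta^{(k)}=E\hat\theta^{(k)}$. Since the folds are independent,

$$\theta^{(k)}=\theta^{(k-1)}+\kappa K\{g(\theta-\theta^{(k-1)})\}. \tag{10}$$

For large $n$ we have $0\le\kappa g\le1$. The operator $\Gamma=1-\kappa KgK$ on $\mathcal V$ is then self-adjoint, with spectrum in $[0,1-\kappa L^{-2}]$. Since $K(g\theta)=K(g\theta_{\mathcal V})$,

$$\theta^{(k)}=(1-\Gamma^k)\theta_{\mathcal V},\qquad \|\Gamma^N\|\le\exp(-L^{-2}\log^2n). \tag{11}$$

The variance calculation needs a bound on these means in the supremum norm. The following one uses no smoothness of $g$.

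**Result 3** *We have $\max_{k\le N}\|\theta^{(k)}\|_\infty\le n^{o(1)}$.*

**Proof.** For a cell $C$ write $\|F\|_C^2=|C|^{-1}\int_CF^2$. For $\sigma\in\{0,\dots,J\}^d$, let $M_\sigma$ be the maximum of $\|\theta^{(k)}\|_C$ over $k\le N$ and cells $C$ of shape $\sigma$. Let $M'_\sigma$ be the maximum of $M_{\sigma'}$ over $\sigma'\le\sigma$ with $\sigma'\ne\sigma$, and put $M_0'=0$. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinatewise.

Fix a cell $C$ of shape $\sigma$, and put $K_\sigma=\sum_{|\tau\vee\sigma|\le J}\Delta_\tau$. This is the projection onto the span of the indicators of cells with shapes $\tau\ge\sigma$, $|\tau|\le J$. That span, which may be zero, is invariant under multiplication by $1_C$. Hence $K_\sigma$ commutes with $1_C$ and does not increase $\|\cdot\|_C$.

Every $\Delta_\tau$ occurring in $K-K_\sigma$ has $\tau\not\ge\sigma$. Expanding the differences, $K-K_\sigma$ is a signed sum of at most $H=(2J+2)^d$ operators $E_\tau$, each with $\tau\not\ge\sigma$. For such a $\tau$, let $C'\supset C$ be the cell of shape $\tau\wedge\sigma$. On $C'$, the function $E_\tau F$ is constant in each direction in which $C'$ is longer than $C$. Also, $C'$ is a union of cells of shape $\tau$. Thus $\|E_\tau F\|_C=\|E_\tau F\|_{C'}\le\|F\|_{C'}$, and

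$$\|(K-K_\sigma)\theta^{(k)}\|_C\le HM'_\sigma .$$

By (10), $y_k=K_\sigma\theta^{(k)}$ satisfies

$$y_k=K_\sigma\big[(1-\kappa g)y_{k-1}+\kappa g\{\theta-(K-K_\sigma)\theta^{(k-1)}\}\big],$$

so $\|y_k\|_C\le\|y_{k-1}\|_C+1+HM'_\sigma$. Summing over $k$ and using $\theta^{(k)}=y_k+(K-K_\sigma)\theta^{(k)}$, we get

$$1+M_\sigma\le(N+2)H(1+M'_\sigma).$$

Induction on $|\sigma|$ gives

$$M_{(J,\dots,J)}\le\{(N+2)H\}^{dJ+1}=\exp O\big(\sqrt{\log n}\,\log\log n\big).$$

Each $\theta^{(k)}$ is constant on the cells of shape $(J,\dots,J)$, so this is the required bound. $\square$

**Proof of Theorem 1(i).** *The regression fit.* For a nonrandom $G\in\mathcal V$, subtracting (10) from the recursion for $\hat\theta^{(k)}$ and iterating gives

$$\int G(\hat\theta^{(k)}-\theta^{(k)})=\kappa\sum_{i=1}^k(\mathbb P_i-P)\big[R\,(\Gamma^{k-i}G)(W)\{Y-\hat\theta^{(i-1)}(W)\}\big]. \tag{12}$$

The summands are martingale differences. Let $B=\max_{k\le N}\sup_wE\hat\theta^{(k)}(w)^2$, which is finite. Then

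$$E\Big\{\int G(\hat\theta^{(k)}-\theta^{(k)})\Big\}^2\le\frac{2L^2N}{n'}(1+B)\|G\|^2. \tag{13}$$

Put $\zeta_n=2L^2N\sup_wK(w,w)/n'$, which tends to zero by (6). Taking $G=K(w,\cdot)$ in (13) gives

$$B\le\max_k\|\theta^{(k)}\|_\infty^2+\zeta_n(1+B).$$

By Result 3, $B\le n^{o(1)}$.

Now sum the variance of (12) over an orthonormal basis $(G_l)$ of $\mathcal V$. We have $\sum_l(\Gamma^iG_l)(w)^2=\|\Gamma^iK(w,\cdot)\|^2\le K(w,w)$, and therefore

$$E\|\hat\theta^{(k)}-\theta^{(k)}\|^2\le\zeta_n\big(1+\max_{i\le N}E\|\hat\theta^{(i)}\|^2\big).$$

By (11), $\|\theta^{(k)}\|\lesssim1$. It follows that the maximum on the right is bounded and the left side tends to zero. Moreover $\|\theta-\theta_{\mathcal V}\|\lesssim\|Q\theta\|\to0$, by (7) and Result 1. Together with (11), this gives

$$E\|\hat\theta-\theta\|^2\to0. \tag{14}$$

*The weights.* The cells $C$ in step 1 are cubes of volume $n^{-1/2+o(1)}$. The variables $m1_C$ and $R1_C$ lie in $[0,1]$ and have means of order $|C|$. The ratio of these means is the $g$-weighted average of $\rho$ on $C$. By Marchaud's inequality, $\rho=\pi^*/\pi$ is Hölder continuous with a positive exponent. Bernstein's inequality and a union bound now show that, for some $c>0$, with probability tending to one,

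$$\|\hat\rho-\rho\|_\infty\le n^{-c}.$$

We condition on fold $0$ and work on this event. This does not change the distribution of $\hat\theta$. Since $\hat\rho-\rho_{\mathcal V}$ is the $L_2(g)$ projection of $\hat\rho-\rho$, we also have $\|\hat\rho-\rho_{\mathcal V}\|\lesssim n^{-c}$.

*The remainder.* Since $\hat\theta,\hat\rho\in\mathcal V$,

$$P(\hat D-D)=\int(\hat\rho-\rho)(\theta-\hat\theta)g=\int(\rho_{\mathcal V}-\rho)\theta g+\int(\hat\rho-\rho_{\mathcal V})(\theta_{\mathcal V}-\hat\theta)g .$$

The first term on the right is $O(n^{-u})$, by Result 2 applied with a slightly larger exponent. In the second, write $\theta_{\mathcal V}-\hat\theta=\Gamma^N\theta_{\mathcal V}+(\theta^{(N)}-\hat\theta^{(N)})$. The first part contributes $o(1/n)$ by (11). For the other part, (13) with $G=K\{g(\hat\rho-\rho_{\mathcal V})\}$ gives a second moment of at most $n^{-1-2c+o(1)}$. Thus

$$P(\hat D-D)=O(n^{-u})+o_P(n^{-1/2}).$$

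*The empirical term.* By Jensen's inequality, $P(mF)^2\lesssim\|F\|^2$. Hence (14) gives

$$P(\hat D-D)^2\lesssim\|\hat\theta-\theta\|^2+n^{-2c}=o_P(1). \tag{15}$$

The observations in $\mathbb P_*$ are independent of $\hat D$, so $(\mathbb P_*-P)(\hat D-D)=o_P(n^{-1/2})$. Only $o(n)$ observations were set aside, so $(\mathbb P_*-P_n)D$ has mean zero and variance $o(1/n)$. We conclude that

$$\mathbb P_*\hat D_x=P_nD_x+o_P(n^{-1/2})+O(n^{-u})$$

for $x=0,a$. Subtracting the two expansions proves (i). $\square$

## 3.4 Inference and testing.

Let $\sigma_n^2$ be the variance of $\hat D_a-\hat D_0$ under $\mathbb P_*$. By (15) and the boundedness of $IC^*$, it is uniformly consistent for $P(IC^*)^2$. Suppose that $s>1/2$. By Theorem 1 and the Berry–Esseen theorem, $\sqrt n\{\psi_n-\Psi(P)\}/\sigma_n$ converges to $N(0,1)$, uniformly over any part of the model on which $P(IC^*)^2$ is bounded away from zero. The interval $\psi_n\pm1.96\,\sigma_n/\sqrt n$ and the associated p-value are then asymptotically exact. Neither requires knowing which covariates each nuisance function is smooth in.

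# 4 Necessity of the threshold.

We prove the lower bound in a form that also serves Section 5. For a finite set $\mathsf A\subset[0,\infty)^d$, put

$$\mathcal H^{\mathsf A}(L)=\bigcap_{\alpha\in\mathsf A}\mathcal H^\alpha(L),\qquad h_{\mathsf A}(t)=\max_{\alpha\in\mathsf A}\alpha\cdot t .$$

Define $\mathcal M(\mathsf A,\mathsf B,\mathsf C)$ by (3), with three such sets in place of $\alpha,\beta,\gamma$.

There are two obstructions. In the first, $\Pi$ and $\theta$ oscillate together, as in Robins et al. (2009). In the second they oscillate independently, and the covariate density makes them correlated.

**Result 4** *Let $t,t'$ be probability vectors in $\mathbb R^d$ with $h_{\mathsf B}(t)>0$. Consider either of the following cases:*

*(a) $t'=t$ and $s=h_{\mathsf A}(t)+h_{\mathsf B}(t)$;*

*(b) $t$ and $t'$ are supported on $\mathcal J$, and $s=h_{\mathsf A}(t')+h_{\mathsf B}(t)+h_{\mathsf C}(t\vee t')$.*

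*If $s\le1/2$, then (5) holds over $\mathcal M(\mathsf A,\mathsf B,\mathsf C)$, and no estimator is efficient on this model.*

**Proof.** *Two priors.* Let $k=Mn^{2/(1+2s)}\ge Mn$, where $M$ is a large constant. The implicit constants below do not depend on $M$. Fix a smooth function $0\le\varphi\le1$ with compact support in $(0,1)$ that equals one on $[0.1,0.9]$.

A probability vector $t$ defines a random function as follows. Divide each axis with $t_j>0$ into $2\lceil k^{t_j}\rceil$ equal intervals, and leave the other axes whole. The resulting boxes have volume of order $1/k$. On each box take the product of rescaled copies of $\varphi$ over the divided axes, multiplied by an independent uniform random sign.

Let $S$ be the function so obtained from $t'$. In case (b), let $T$ be obtained independently from $t$, but set to zero on $\{w_j>1/2\}$ for one fixed $j$ with $t_j>0$. The functions $S^2$ and $T^2$ are not random. Intersecting the sets on which they equal one, coordinate by coordinate, gives $\int S^2\ge5^{-d}$ and $\int S^2T^2\ge5^{-d}$.

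For a small constant $c_1$, put

$$\epsilon_1=c_1k^{-h_{\mathsf A}(t')},\qquad \epsilon_2=c_1k^{-h_{\mathsf B}(t)},\qquad \epsilon_3=c_1k^{-h_{\mathsf C}(t\vee t')},\qquad U=S-\epsilon_1S^2 .$$

Take $\eta=1$, $Y\in\{-1,1\}$, and $\theta_x=0$ for $x\ne a$. Let $|\mathcal A|\,\Pi(x\mid\cdot)$ equal $1+\epsilon_1S$ for $x=a$, $1-\epsilon_1S$ for $x=0$, and $1$ otherwise. The two priors are indexed by the sign $\pm$ in

$$\begin{aligned}
\text{(a)}\quad&\theta_a=\pm\epsilon_2U,&&f=1;\\
\text{(b)}\quad&\theta_a=\pm\epsilon_2T,&&f(w)=1+\epsilon_3\{(TU)(w)-(TU)(w-e_j/2)\}.
\end{aligned}$$

Here $e_j$ is the $j$th unit vector, and $TU$ is zero outside the cube. In both cases $f$ depends only on $w_2$ and integrates to one.

If $|\partial^\nu F|\le C_\nu k^{\nu\cdot t}$ for all multi-indices $\nu$, then

$$\Big|\prod_{i\in I}\delta^r_{i,h_i}F\Big|\lesssim\prod_{i\in I}\min(1,k^{t_i}h_i)^r\le k^{\alpha\cdot t}\prod_{i\in I}h_i^{\alpha_i}.$$

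This applies to $S$ and $U$ with $t'$, to $T$ with $t$, and to $TU$ and its translate with $t\vee t'$. For small $c_1$, all the distributions therefore lie in the model, and $|\theta_a|$, $|f-1|$ and $|\epsilon_1S|$ are at most $1/2$.

*Separation.* In the two cases, $\Psi$ equals

$$\pm\epsilon_2\int\pi^*(S-\epsilon_1S^2)\qquad\text{and}\qquad\pm\epsilon_2\int\pi^*(T+\epsilon_3T^2S-\epsilon_1\epsilon_3T^2S^2).$$

Hence $\Psi=\mp\xi+Z$, where $\xi\asymp k^{-s}$ is not random and $Z$ is linear in the signs. We have $EZ^2\lesssim\epsilon_2^2/k=o(\xi^2)$, because $\epsilon_2\to0$ and $s\le1/2$.

*Distance.* Let $\mathbb Q_\pm$ be the two mixture distributions of the sample. They give the same distribution to $(W_i,A_i)_{i\le n}$, and we condition on these variables.

Attach to an observation the signs of the boxes containing $W_i$ and, in case (b), $W_i-e_j/2$. Its likelihood involves no other signs. Join two observations if they share a sign. Under either mixture, the outcomes in different connected components are conditionally independent.

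Let $p_i=|\mathcal A|f(W_i)\Pi(A_i\mid W_i)\ge1/4$, and let $\vartheta_i$ be $\theta_{A_i}(W_i)$ under the choice $+$. On a component of size $l$, the conditional probabilities of the outcomes are

$$q_\pm(y)=2^{-l}\,\frac{E\prod_ip_i(1\pm y_i\vartheta_i)}{E\prod_ip_i}\ \ge\ 4^{-l},$$

where $E$ averages over the signs. The numerator is a polynomial in $\epsilon_1,\epsilon_2,\epsilon_3$, and the absolute values of its coefficients sum to at most $C^l$. Only monomials odd in $\epsilon_2$ contribute to $q_+-q_-$.

In case (a), reversing all signs of $S$ has the same effect as negating $\epsilon_1$ and $\epsilon_2$. Every contributing monomial is therefore divisible by $\epsilon_1\epsilon_2$. In case (b), reversing $T$ negates $\epsilon_2$ and $\epsilon_3$, while reversing $S$ negates $\epsilon_1$ and $\epsilon_3$. Every contributing monomial is then divisible by $\epsilon_1\epsilon_2\epsilon_3$. In both cases, the squared Hellinger distance between $q_+$ and $q_-$ is at most $C^l\xi^2$, for a larger $C$.

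For $l=1$ the distance is zero. Indeed $E(p_i\vartheta_i)=0$, because $ET=0$ and

$$E\{(1+\epsilon_1S)U\}=E(S-\epsilon_1^2S^3)=0 .$$

Given the signs, the $W_i$ are independent with density at most $3/2$. The set of points joined to a given point has volume $O(1/k)$. Counting spanning trees, the expected number of components of size $l\ge2$ is at most

$$\binom nl\,l^{l-2}(C/k)^{l-1}\le n(C'n/k)^{l-1}.$$

Squared Hellinger distance is subadditive over products. For large $M$, summing over $l\ge2$ therefore bounds the squared Hellinger distance between $\mathbb Q_+$ and $\mathbb Q_-$ by a constant times $\xi^2n^2/k$. Their total variation distance satisfies

$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\lesssim\xi n/\sqrt k\lesssim M^{-s-1/2}. \tag{16}$$

*Conclusion.* Use the sign of an estimator as a test between the two priors. For large $M$, (16) and $Z=o_P(\xi)$ show that the estimator errs by at least $\xi/2$, with probability at least $1/3$, under some distribution in the model. This is (5), and it rules out efficiency when $s<1/2$.

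Now let $s=1/2$, so that $\sqrt n\,\xi\asymp M^{-1/2}$, and suppose that $\tilde\psi_n$ is efficient. For the distributions above, $IC^*$ is bounded and its variance is bounded away from zero. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives

$$\mathbb Q_+(\tilde\psi_n<0)\ge\Phi(cM^{-1/2})-o(1),\qquad \mathbb Q_-(\tilde\psi_n<0)\le\Phi(-cM^{-1/2})+o(1),$$

for some $c>0$ independent of $M$. The total variation distance is thus eventually at least a constant times $M^{-1/2}$. By (16) it is at most a constant times $M^{-1}$. This is a contradiction for large $M$. $\square$

**Proof of Theorem 1(ii).** If $s=\alpha_j+\beta_j$ for some $j$, apply case (a) with $t=e_j$. Otherwise $s=\alpha_i+\gamma_i+\beta_j+\gamma_j$ for some distinct $i,j\in\mathcal J$, and case (b) applies with $t'=e_i$ and $t=e_j$. $\square$

# 5 Generalization and conclusion

## 5.1 Arbitrary lists of mixed derivatives.

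Many smoothness classes bound several derivatives at once. Let $\mathsf A$ and $\mathsf B$ be finite subsets of $[0,\infty)^d$. Assume that each of their convex hulls $\mathrm{co}\,\mathsf A$ and $\mathrm{co}\,\mathsf B$ contains a vector with positive entries.

**Theorem 2** *Consider the model $\mathcal M(\mathsf A,\mathsf B,\mathsf C)$.*

*(i) Suppose that $\mathsf C$ is $\{(1/4,\dots,1/4)\}$, $\mathsf A$ or $\mathsf B$. An efficient estimator exists if and only if there are $\alpha\in\mathrm{co}\,\mathsf A$ and $\beta\in\mathrm{co}\,\mathsf B$ with*

$$\alpha_j+\beta_j>1/2\quad\text{for every }j .$$

*(ii) Suppose that $P^*=P$ (that is, $W_1$ is empty) and $\mathsf C=\{0\}$. An efficient estimator exists if and only if there are $\alpha\in\mathrm{co}\,\mathsf A$ and $\beta\in\mathrm{co}\,\mathsf B$ with*

$$\min_j\alpha_j+\min_j\beta_j>1/2 .$$

*In both cases, the estimator of Section 3.1 is efficient whenever any estimator is.*

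**Proof.** Taking weighted geometric means in (2) shows that $\mathcal H^{\mathsf A}(L)\subset\mathcal H^\alpha(L)$ for every $\alpha\in\mathrm{co}\,\mathsf A$. The stated inequalities are strict, so we may take $\alpha$ and $\beta$ to have positive entries. In (i), choose $\gamma=(1/4,\dots,1/4)$, $\alpha$ or $\beta$, respectively. In (ii), choose $\gamma=0$. In each case (4) exceeds $1/2$, and Theorem 1(i) applies.

For necessity, let $t$ range over probability vectors. The minimax theorem gives

$$\max_{\alpha\in\mathrm{co}\,\mathsf A,\ \beta\in\mathrm{co}\,\mathsf B}\ \min_j(\alpha_j+\beta_j)=\min_t\{h_{\mathsf A}(t)+h_{\mathsf B}(t)\},\qquad \max_{\alpha\in\mathrm{co}\,\mathsf A}\min_j\alpha_j=\min_th_{\mathsf A}(t),$$

and likewise for $\mathsf B$. Also $h_{\mathsf B}(t)>0$ for every $t$. If the condition in (i) fails, Result 4(a) applies. If the condition in (ii) fails, Result 4(b) applies, with $t'$ minimizing $h_{\mathsf A}$ and $t$ minimizing $h_{\mathsf B}$. $\square$

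By the example of Section 1.1, the constant $1/4$ in (i) cannot be lowered.

Anisotropic Hölder classes correspond to $\mathsf A=\{a_je_j:j\le d\}$ and $\mathsf B=\{b_je_j:j\le d\}$, with $a_j,b_j>0$. Condition (i) then says that there are weights $\omega_j\in[0,1]$ with

$$\sum_j\frac{\omega_j}{a_j}<2\qquad\text{and}\qquad\sum_j\frac{1-\omega_j}{b_j}<2 .$$

Condition (ii) becomes $(\sum_j1/a_j)^{-1}+(\sum_j1/b_j)^{-1}>1/2$. If all $a_j=\alpha_0$ and all $b_j=\beta_0$, both reduce to $\alpha_0+\beta_0>d/2$. Thus the efficiency condition of Liu et al. (2017) is a special case.

## 5.2 Conclusion

In the mixed smoothness models (3), the efficient influence curve of marginal variable importance is uniformly attainable exactly when $s>1/2$, and one estimator covers this whole range. In each covariate, the treatment mechanism and the regression must together supply more than half a derivative. Their shares may differ from one covariate to the next, to the extent that the smoothness of the covariate density permits.

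Some questions remain open. For $s<1/2$, our bounds place the minimax exponent between $s$ and $2s/(1+2s)$ without determining it. At $s=1/2$ we exclude efficiency, but not root-$n$ consistency. For general lists of derivatives, Theorem 2 does not cover intermediate smoothness of the density. Finally, the tuning sequences in Section 3.1 were chosen for the asymptotic analysis, and we make no claim about their performance in moderate samples.
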